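# Contextual Bandits with Arbitrary Benchmarks: The Limits of Smooth Regret

Claude

*Autonomous unpublished manuscript*

Smooth regret makes large action spaces learnable by comparing the learner with the best action distribution of bounded density. Zhu (2025, Chapter 5) proves a $\sqrt T$ bound for this benchmark and asks how much stronger a benchmark can be. We characterize the minimax regret against *every* family of comparator distributions, for the worst class of $N$ regression functions. With adaptive contexts it is asymptotic to $\sqrt{\mathsf{Cap}\cdot T\ln N/2}$, constant included, where $\mathsf{Cap}$ is the $\chi^2$ capacity of the family. With oblivious contexts it is governed by the smaller $\chi^2$ radius, and SmoothIGW run at a random smoothness level is optimal up to one logarithm. The two regimes differ polynomially: a $\chi^2$ ball has regret of order $T^{2/3}$ in the first and $\sqrt T\log T$ in the second. All our lower bounds come from one random coding construction.

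## 1 Introduction

In a large unstructured action space, no learner can compete with the best action. Smooth regret (Zhu and Mineiro, 2022; Zhu, 2025) instead compares the learner, in each context, with the best distribution whose density is at most $1/h$. For a class of $N$ regression functions, the SmoothIGW algorithm has smooth regret $O(\sqrt{T\ln N/h})$, whatever the number of actions.

Zhu (2025, Section 5.7) asks for the strongest benchmark that keeps a $\sqrt T$ guarantee, and suggests that one may exist beyond smooth regret. We study the more general question of what each benchmark costs.

The usual lower bound arguments do not answer this question, because the regret of a round can be negative. A learner that finds a rare good action beats the benchmark from then on, which may repay all its exploration. For this reason, the answer depends on how contexts are chosen.

### 1.1 Contributions and Organization

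Our first result is a lower bound for every benchmark that is tight in its leading constant.

**Theorem 1.1 (Informal).** *With adaptive contexts, the best constant $c$ in a regret bound $c\sqrt{T\ln N}$ against a benchmark $\mathcal Q$ is exactly $\sqrt{\mathsf{Cap}(\mathcal Q)/2}$. At finite horizons with $N\ge\mathrm{poly}(T)$, a truncated capacity determines the minimax regret up to universal constants.*

Thus $\sqrt T$ regret, uniformly over action spaces, is possible if and only if the capacity is bounded. Oblivious contexts allow much stronger benchmarks.

**Theorem 1.2 (Informal).** *With oblivious contexts and $N\ge\mathrm{poly}(T)$, SmoothIGW with a suitable base measure and a random $h$ is minimax optimal up to one logarithmic factor, for every benchmark of constant diameter. For a $\chi^2$ ball, the logarithm in its bound is necessary.*

Section 2 gives the setting. Sections 3 and 4 treat adaptive and oblivious contexts. Section 5 finds the exact rates for $L^p$ balls, and Section 6 discusses what remains open. Proofs are deferred to Section 7.

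### 1.2 Additional Related Work

**Relaxed benchmarks.** Smooth regret strengthens the benchmarks of Chaudhuri and Kalyanakrishnan (2018) and Krishnamurthy et al. (2020). Its lower bound $\Omega(\sqrt{T\ln N/(h\ln(1/h))})$ is inherited from Agarwal et al. (2012). The $\ln(1/h)$ gap persists in a recent first-order version (arXiv:2612.34157).

**Capacity.** The closest work is Eldowa et al. (2024), who introduced the $\chi^2$ capacity for bandits with mediator feedback. They bound the regret of EXP4 in terms of it and prove nearly matching lower bounds for particular policy sets. The order of our upper bound in Theorem 3.1 is essentially theirs. Our lower bound holds for every family, against learners that may play any action. For adversarial bandits with unrestricted expert advice, Chase et al. (2025) determine the order of the minimax regret.

**Techniques.** We use the regression reduction of Foster and Rakhlin (2020) and Foster et al. (2021), together with the probability matching argument of Russo and Van Roy (2016). The general lower bounds for that framework (Foster et al., 2023) do not capture the factor $\ln N$. We capture it with an interactive version of soft covering (Wyner, 1975; Han and Verdú, 1993). The layer decomposition in Section 4 is the idea behind the representation theorem of Kusuoka (2001).

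## 2 Problem Setting

The action set $\mathcal A$ is finite but arbitrarily large. The learner knows a class $\mathcal F$ of at most $N$ functions $\mathcal X\times\mathcal A\to[0,1]$. In round $t\in[T]$ it sees a context $x_t$ and picks an action $a_t$. It then observes a loss $\ell_t\in[0,1]$ with conditional mean $f^\star(x_t,a_t)$, for an unknown $f^\star\in\mathcal F$. We assume $T,N\ge2$ and $\ln N\le T$, and write
$$\varepsilon:=\sqrt{\ln N/T}.$$

**Benchmarks.** A *benchmark* is a nonempty compact set $\mathcal Q\subseteq\Delta(\mathcal A)$. For a loss vector $f$, let $\Phi(f):=\min_{Q\in\mathcal Q}\langle Q,f\rangle$. The regret is
$$\mathbb E\sum_{t=1}^T\big[f^\star(x_t,a_t)-\Phi(f^\star(x_t,\cdot))\big].$$
Smooth regret with base measure $\mu$ is the case $\mathcal Q_h:=\{Q:Q\le\mu/h\}$.

**Context models.** Contexts are *adaptive* if they may depend on the history, and *oblivious* if the whole sequence is drawn in advance. Let $R^{\rm ad}\ge R^{\rm ob}\ge R^{\rm iid}\ge0$ be the minimax regrets for adaptive, oblivious and i.i.d. contexts. Each is maximized over $\mathcal X$ and $\mathcal F$.

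**Definition 2.1 (Capacity and radius).** Let $\chi^2(Q\|P):=\sum_aQ(a)^2/P(a)-1$. Define
$$\mathsf{Cap}(\mathcal Q):=\sup\ \mathbb E\,\chi^2(Q\,\|\,\bar Q),\qquad \mathsf{Rad}(\mathcal Q):=\inf_{\mu\in\Delta(\mathcal A)}\sup_{Q\in\mathcal Q}\chi^2(Q\|\mu).$$
The first supremum is over finitely supported random elements $Q$ of $\mathcal Q$, with $\bar Q:=\mathbb EQ$.

The capacity is that of Eldowa et al. (2024). The radius is a form of the information radius of Sibson (1969). At finite horizons we need truncated versions of both.

**Definition 2.2 (Perturbations).** A *perturbation* is a finitely supported random pair $(Q,g)\in\mathcal Q\times[-1,1]^{\mathcal A}$ with $\mathbb Eg=0$. Its *gain* is $G:=\mathbb E\langle Q,g\rangle$, and its *variance* is $V(a):=\mathbb Eg(a)^2$. Define
$$\rho_{\rm ob}(\varepsilon):=\sup_{\|V\|_\infty\le\varepsilon^2}G,\qquad \rho_{\rm ad}(\varepsilon):=\sup_{\langle\bar Q,V\rangle\le\varepsilon^2}\min\Big\{G,\ \frac{\varepsilon^2}{\|V\|_\infty}\Big\}.$$

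One should read $V(a)$ as the information revealed by action $a$. The first quantity requires every action to be uninformative. The second mainly requires this on average under the benchmark.

## 3 Minimax Regret with Adaptive Contexts

### 3.1 The Exact Constant

**Theorem 3.1.** *For every benchmark and all $T,N$,*
$$R^{\rm ad}\le\sqrt{\mathsf{Cap}(\mathcal Q)\,T\ln N/2}.$$
*For every fixed benchmark, $R^{\rm ad}/\sqrt{T\ln N}\to\sqrt{\mathsf{Cap}(\mathcal Q)/2}$ as $N\to\infty$ and $T/\ln N\to\infty$.*

**Proof sketch.** Each context assigns an independent random $Q$ to every function in $\mathcal F$, and lowers that function's losses in proportion to $Q/\bar Q$. Nature also adds a toll to each action, proportional to the information it reveals. The benchmark pays only the average toll, while the learner pays for all the information it collects. We show that this information is useless until it totals almost $\ln N$ nats.

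**Corollary 3.2 (Smooth regret).** *Suppose $\mu$ has full support and $\mathcal A$ splits into $1/h\ge2$ cells of measure $h$. In the limit above, all three minimax regrets against $\mathcal Q_h$ equal*
$$(1+o(1))\sqrt{(1/h-1)\,T\ln N/2}.$$
*Inverse gap weighting (Abe and Long, 1999) with exact normalization attains this value.*

With the regression oracle of Lemma 7.1, the SmoothIGW guarantee of Zhu (2025, Section 5.3) reads $\sqrt{2T\ln N/h}$. It can therefore be improved by the factor $2/\sqrt{1-h}$ and no more. Taking $h=1/K$ gives the constant for standard regret with $K$ actions.

**Example 3.3 (Beyond smooth regret).** Let
$$\mathcal Q^+:=\mathcal Q_h\cup\{Q:\ Q\ge\mu/2,\ \|Q/\mu\|_{L^2(\mu)}\le3\}.$$
Split $\sum_a\mathbb EQ(a)^2/\bar Q(a)$ according to whether $Q\in\mathcal Q_h$. The first part is at most $1/h$. The second is at most $18$, since $\bar Q\ge\mathbb P(Q\notin\mathcal Q_h)\,\mu/2$. Hence $\mathsf{Cap}(\mathcal Q^+)\le1/h+17$.

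This benchmark can put mass $\sqrt s$ on any set of measure $s\le1/4$, whereas $\mathcal Q_{h'}$ can put at most $s/h'$. So it dominates $\mathcal Q_h$, is dominated by no fixed smoothness level as $\mathcal A$ grows, and keeps $\sqrt T$ regret.

### 3.2 Finite Horizons

The capacity may be huge or grow with $\mathcal A$. The next result still gives the rate in that case.

**Theorem 3.4.** *For every benchmark, if $N\ge T^{128}$, then*
$$\tfrac1{24}T\rho_{\rm ad}(\varepsilon)-1\ \le\ R^{\rm ad}\ \le\ \tfrac32T\rho_{\rm ad}(\varepsilon).$$
*The upper bound holds for all $N$.*

We have not optimized the exponent $128$, but some polynomial condition is needed. For $\mathcal Q=\Delta(\mathcal A)$ with $\mathcal A$ large, $\rho_{\rm ad}\ge1/2$. Yet an adversarial bandit algorithm over the $N$ greedy policies has regret $O(\sqrt{NT})$.

## 4 Minimax Regret with Oblivious Contexts

When contexts do not react to the learner, it can flip a coin at the start and explore heavily with small probability.

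> **Algorithm 1: SmoothIGW at a random level**
>
> **Input:** Base measure $\mu$ and thresholds $c_1,\dots,c_m$.
>
> 1. Draw $j\in[m]$ with probability $2^{-j}$. With the remaining probability $2^{-m}$, play arbitrarily throughout.
> 2. Run SmoothIGW for $T$ rounds with base measure $\mu$ and level $h_j=1/(2^jc_j)$.

Given a sampler for $\mu$, the cost per round is that of SmoothIGW.

**Theorem 4.1.** *For every benchmark, if $N\ge T^{128}$, then*
$$\tfrac1{12}T\rho_{\rm ob}(\varepsilon)-1\ \le\ R^{\rm iid}\ \le\ R^{\rm ob}\ \le\ 3T\big(\rho_{\rm ob}(\varepsilon)+\varepsilon\big)\log_2(2/\varepsilon).$$
*Algorithm 1, with suitable inputs, achieves the upper bound for all $N$.*

The extra $\varepsilon$ matters only when $\mathcal Q$ is close to a single point. Indeed, two members $Q_1,Q_2$ with $g=\pm\varepsilon\,\mathrm{sign}(Q_1-Q_2)$ give $\rho_{\rm ob}(\varepsilon)\ge\varepsilon\,\mathrm{TV}(Q_1,Q_2)$.

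**Proposition 4.2.** *For every benchmark, $\rho_{\rm ob}\le\rho_{\rm ad}\le\rho_{\rm ob}^{2/3}$. Moreover,*
$$\rho_{\rm ob}(\varepsilon)\le\varepsilon\sqrt{\mathsf{Rad}(\mathcal Q)},\qquad\liminf_{\varepsilon\to0}\frac{\rho_{\rm ob}(\varepsilon)}{\varepsilon}\ge\tfrac12\sqrt{1+\mathsf{Rad}(\mathcal Q)}-1.$$

With oblivious contexts, bounded radius is thus sufficient for $\widetilde O(\sqrt{T\ln N})$ regret and necessary for $O(\sqrt{T\ln N})$ regret. Adaptive contexts can raise $\sqrt T$ to at most $T^{2/3}$.

## 5 Separating the Two Regimes

Let $\mu$ be uniform, and let $\mathcal Q^{(p)}:=\{Q:\|Q/\mu\|_{L^p(\mu)}\le3\}$. The case $p=\infty$ is smooth regret, and $p=2$ is a $\chi^2$ ball.

**Theorem 5.1.** *Fix $p\in(1,\infty)$. Let $|\mathcal A|\ge T$ be a power of two, and let $\ln N\ge512\ln^2T$. Against $\mathcal Q^{(p)}$, up to constants depending only on $p$,*
$$R^{\rm ad}\asymp T^{\frac p{2p-1}}(\ln N)^{\frac{p-1}{2p-1}},\qquad
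R^{\rm ob}\asymp\begin{cases}T^{1/p}(\ln N)^{1-1/p},&p<2,\\ \sqrt{T\ln N}\,\ln(2T/\ln N),&p=2,\\ \sqrt{T\ln N},&p>2.\end{cases}$$

With adaptive contexts, the density bound of smooth regret cannot be replaced by any finite moment bound. With oblivious contexts, any moment above two suffices.

The case $p=2$ shows that the exponent $2/3$ in Proposition 4.2 and the logarithm in Theorem 4.1 are both sharp. It also shows that the floor $Q\ge\mu/2$ in Example 3.3 cannot be dropped.

## 6 Discussion

The advantage of oblivious contexts concerns expected regret at time $T$. In the proof of Theorem 3.4, nature's only adaptive decision is when to stop an i.i.d. sequence. So even with i.i.d. contexts, the expected running maximum of the regret can be forced to at least $T\rho_{\rm ad}(\varepsilon)/24-1$.

Three questions remain.

- **I.i.d. contexts.** The logarithmic lower bound at $p=2$ uses contexts that are independent but not identically distributed. We determine $R^{\rm iid}$ there only up to that logarithm.
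- **Computation.** For a general benchmark, the optimal adaptive strategy and the measure $\mu$ in Theorem 4.1 come from the minimax theorem. We do not claim that they can be computed efficiently.
- **Particular classes.** Our results concern the worst class of size $N$. A given class may be easier.

## 7 Proofs and Supporting Results

### 7.1 Supporting Results

We use the minimax theorem in the following form. For bounded $H$ on $\mathcal A\times\mathcal Y$,
$$\min_{P\in\Delta(\mathcal A)}\sup_y\mathbb E_{a\sim P}H(a,y)=\sup_\pi\min_a\mathbb E_{y\sim\pi}H(a,y),$$
where $\pi$ ranges over finitely supported distributions.

#### Reduction to regression

With $\pi$ a finitely supported distribution over $f\in[0,1]^{\mathcal A}$, put
$$D_\gamma(\pi):=\min_a\big\{\mathbb Ef(a)-\mathbb E\Phi(f)-\gamma\operatorname{Var}f(a)\big\},\qquad\mathsf{dec}_\gamma:=\sup_\pi D_\gamma(\pi).$$

**Lemma 7.1.** *For every $\gamma>0$, we have $R^{\rm ad}\le T\,\mathsf{dec}_\gamma+\frac\gamma2\ln N$.*

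*Proof.* For $N$ experts with predictions and outcomes in $[0,1]$, the aggregating algorithm has square-loss regret at most $\frac12\ln N$ on every sequence (Vovk, 2001). Let $\hat f_t(a)$ be its prediction should $a$ be played. Realizability gives
$$\mathbb E\sum_t\big(\hat f_t(a_t)-f^\star(x_t,a_t)\big)^2\le\tfrac12\ln N.$$
Since $\mathbb E(f(a)-\hat f_t(a))^2\ge\operatorname{Var}f(a)$, the minimax theorem gives $P_t$ with
$$\langle P_t,f\rangle-\Phi(f)-\gamma\langle P_t,(f-\hat f_t)^2\rangle\le\mathsf{dec}_\gamma\quad\text{for all }f.\tag{1}$$
Play $a_t\sim P_t$, take $f=f^\star(x_t,\cdot)$, and sum over $t$. ∎

Given $\pi$, let $Q$ attain $\Phi(f)$ and let $g=\mathbb Ef-f$. This is a perturbation with $V=\operatorname{Var}f$. Averaging over $a\sim\bar Q$ gives
$$D_\gamma(\pi)\le G-\gamma\langle\bar Q,V\rangle.\tag{2}$$

#### The coding game

Fix an integer $n$ and $b\in(0,1/4]$. An index $\theta$ is uniform on $[N]$ and hidden, and everything else is public. Round $t$ has three steps.

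1. Nature announces a *design*: a distribution $\pi_t$ on $[n]$ and vectors $f_t^1,\dots,f_t^n\in[\frac12-b,\frac12+b]^{\mathcal A}$. The design may depend on the public history and on fresh public randomness.
2. Labels $\omega_{t,1},\dots,\omega_{t,N}$ are drawn independently from $\pi_t$. The context is the table whose $i$-th row is $f_t^{\omega_{t,i}}$.
3. The learner picks $a_t$ and sees a Bernoulli loss with mean $f_t^{\omega_{t,\theta}}(a_t)$.

The $i$-th function of $\mathcal F$ reads row $i$ of the table. The expected regret in this game is therefore a lower bound on $R^{\rm ad}$. If one fixed design is used throughout, it is a lower bound on $R^{\rm iid}$.

Let $\bar f_t(a)$ and $V_t(a)$ be the mean and variance of $f_t^\omega(a)$ for $\omega\sim\pi_t$. Define the *nominal regret*
$$r_t(a):=\bar f_t(a)-\mathbb E_{\omega\sim\pi_t}\Phi(f_t^\omega).$$

**Lemma 7.2 (Hiding).** *Let $\eta\in(0,1/4]$. Suppose that on every path*
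$$\sum_tV_t(a_t)\le J:=\tfrac12(1-3\eta)(1-2b)^2\ln N.$$
*Put $\beta:=N^{-\eta^2/4}+(1+4b^2T)\sqrt n\,N^{-\eta/4}$. Let $\psi:[n]\times\mathcal A\to[0,1]$ be determined by the public history before the labels of round $t$, and let $\bar\psi(a):=\mathbb E_{\omega\sim\pi_t}\psi(\omega,a)$. Then*
$$\big|\mathbb E[\psi(\omega_{t,\theta},a_t)-\bar\psi(a_t)]\big|\le\beta.\tag{3}$$
*Consequently, the expected regret is at least $\mathbb E\sum_tr_t(a_t)-2bT\beta$.*

*Proof.* **Step 1: Balance.** Let weights $w_i$ be fixed before the labels are drawn. Then
$$\max_a\Big|\sum_iw_i\big(\psi(\omega_{t,i},a)-\bar\psi(a)\big)\Big|\le\sum_{\omega\in[n]}\Big|\sum_iw_i\big(\mathbf 1\{\omega_{t,i}=\omega\}-\pi_t(\omega)\big)\Big|.$$
The conditional expectation of the right side is at most
$$\sum_\omega\sqrt{\pi_t(\omega)\textstyle\sum_iw_i^2}\le\sqrt{n\textstyle\sum_iw_i^2}.\tag{4}$$

**Step 2: Likelihood ratios.** Let $\mathbb P_i$ be the law of the game given $\theta=i$. Let $\mathbb P_0$ be its law when the losses have mean $\bar f_t(a_t)$ instead. Write $g_{t,i}=f_t^{\omega_{t,i}}-\bar f_t$. The density of $\mathbb P_i$ with respect to $\mathbb P_0$ through round $t$ is
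$$\Lambda_{t,i}=\prod_{u\le t}(1+y_{u,i}),\qquad y_{t,i}=\frac{g_{t,i}(a_t)\,(\ell_t-\bar f_t(a_t))}{\bar f_t(a_t)(1-\bar f_t(a_t))}.$$
Under $\mathbb P_0$, given everything before $\ell_t$, the variable $y_{t,i}$ has mean zero and second moment at most $4g_{t,i}(a_t)^2/(1-4b^2)$. Also $1+y_{t,i}\ge\frac{1-2b}{1+2b}$.

Put $\alpha=\eta/4$. By Taylor's theorem, the conditional mean of $(1+y_{t,i})^{1+\alpha}$ is at most
$$1+\kappa\,g_{t,i}(a_t)^2,\qquad\text{where }\kappa:=\frac{2\alpha(1+\alpha)}{(1-2b)^2}\le1.$$
Note that $\kappa J\le\alpha(1-2\eta)\ln N$.

**Step 3: The true index does not stand out.** Let $M=N^{1-\eta}$, and let $\tau_i$ be the first $t$ with $\Lambda_{t,i}>M$. Put $w_{t,i}=\Lambda_{t-1,i}\mathbf 1\{\tau_i\ge t\}$. Then $w_{t,i}\le M$ and $\mathbb E_0w_{t,i}\le1$. Define
$$Z_{t,i}:=\Lambda_{t\wedge\tau_i,i}^{1+\alpha}\exp\Big(-\kappa\sum_{u\le t\wedge\tau_i}V_u(a_u)\Big).$$
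Use Step 2 and $e^{\kappa V}\ge1+\kappa V$. Given everything before $\ell_t$, the $\mathbb P_0$-mean of $\sum_i(Z_{t,i}-Z_{t-1,i})$ is at most
$$\kappa\,e^{-\kappa\sum_{u\le t}V_u(a_u)}\sum_iw_{t,i}^{1+\alpha}\big(g_{t,i}(a_t)^2-V_t(a_t)\big).$$
The prefactor lies in $[0,1]$, and $g_{t,i}^2\le4b^2$. By (4) and Jensen's inequality, this expression has expectation at most $4b^2\sqrt{nNM^{1+2\alpha}}$. Hence
$$\frac1N\sum_i\mathbb E_0Z_{T,i}\le1+4b^2TM^\alpha\sqrt{nM/N}.$$
On $\{\tau_i\le T\}$ we have $Z_{T,i}\ge\Lambda_{\tau_i,i}M^\alpha e^{-\kappa J}$. Changing measure gives
$$\mathbb P(\tau_\theta\le T)\le e^{\kappa J}\big(M^{-\alpha}+4b^2T\sqrt n\,N^{-\eta/2}\big)\le N^{-\eta^2/4}+4b^2T\sqrt n\,N^{-\eta/4}.$$

**Step 4: Conclusion.** The left side of (3) is at most
$$\mathbb P(\tau_\theta\le T)+\frac1N\,\mathbb E_0\Big|\sum_iw_{t,i}\big(\psi(\omega_{t,i},a_t)-\bar\psi(a_t)\big)\Big|.$$
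By (4), the last term is at most $\sqrt{nM/N}$. This proves (3).

For the regret, apply (3) with $\psi(\omega,a)=(f_t^\omega(a)-\frac12+b)/(2b)$. The benchmark term incurs no error, because $\omega_{t,\theta}$ has law $\pi_t$ given the design. ∎

We often use the *standard parameters* $\eta=b=1/4$, $N\ge T^{128}$ and $n\le5T^3$. They give $J=\frac1{32}\ln N$ and $\beta\le2/T^2$.

#### Removing the dependence on the action set

**Lemma 7.3.** *For every perturbation there is another, with at most $5T^3$ atoms, such that*
$$G'\ge\frac{G-3/T}2,\qquad V'\le\frac{V+1/T}4,\qquad\langle\bar Q',V'\rangle\le\frac{\langle\bar Q,V\rangle+2/T}4.$$

*Proof.* Let $\zeta=1/T$. Draw $n=5T^3$ independent copies $(Q_j,g_j)$, and let $\bar Q'$ be the average of the $Q_j$. Put
$$m_1(a)=\frac1n\sum_jg_j(a),\qquad m_2(a)=\frac1n\sum_j\big(g_j(a)^2-V(a)\big).$$
Call $a$ *bad* if $|m_1(a)|>\zeta$ or $|m_2(a)|>\zeta$. Conditionally on any single copy, both $m_1(a)$ and $m_2(a)$ have second moment at most $1/n$. Hence $\mathbb E\,\bar Q'(\text{bad})\le2/(n\zeta^2)$.

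By the inequalities of Markov and Chebyshev, with probability at least $1-4/(n\zeta^3)>0$,
$$\bar Q'(\text{bad})\le\zeta,\qquad\frac1n\sum_j\langle Q_j,g_j\rangle\ge G-\zeta,\qquad\langle\bar Q',V\rangle\le\langle\bar Q,V\rangle+\zeta.$$
Fix such a sample. Set $g_j'=(g_j-m_1)/2$ on good actions and $g_j'=0$ on bad ones. The uniform distribution on the pairs $(Q_j,g_j')$ is a perturbation and satisfies the three bounds. ∎

### 7.2 Proofs for Section 3

**Proof of Theorem 3.1.** *Upper bound.* By Cauchy–Schwarz,
$$G=\mathbb E\langle Q-\bar Q,g\rangle\le\sqrt{\mathsf{Cap}\cdot\langle\bar Q,V\rangle}.$$
So (2) gives $\mathsf{dec}_\gamma\le\mathsf{Cap}/(4\gamma)$. Optimize $\gamma$ in Lemma 7.1.

*Lower bound.* We may assume $\mathsf{Cap}>0$. Fix $\eta\le1/8$ and a finitely supported random $Q$ with $C:=\mathbb E\chi^2(Q\|\bar Q)>0$. Let $g_Q=Q/\bar Q-1$ on the support of $\bar Q$ and $g_Q=0$ elsewhere. Let $v=\mathbb Eg_Q^2$. Then
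$$\mathbb Eg_Q=0,\qquad\mathbb E\langle Q,g_Q\rangle=\langle\bar Q,v\rangle=C.$$
Nature uses $Q$ as the label, with loss vectors
$$f_t^Q=\tfrac12+\delta_t\big(\tfrac12v-g_Q\big).$$
Then $V_t=\delta_t^2v$. Since $\Phi(f_t^Q)\le\langle Q,f_t^Q\rangle$, we have $r_t(a)\ge\delta_t(v(a)+C)/2$.

Let $T_t=T-t+1$ be the remaining time. Define the remaining budget by $J_1=\frac12(1-4\eta)\ln N$ and $J_{t+1}=J_t-\delta_t^2v(a_t)$. Nature chooses
$$\delta_t=\sqrt{J_t/(CT_t)}\ \text{ while }T_t>\eta T,\qquad\delta_t=0\ \text{ afterwards}.$$

Put $z_t=(v(a_t)+C)/(CT_t)$. For large $T$, every round with $T_t>\eta T$ has $z_t\le2\eta$. In particular $J_{t+1}=J_t\big(1-v(a_t)/(CT_t)\big)>0$, so the total variance is at most $J_1$.

In these rounds the potential $\Psi_t:=\sqrt{CT_tJ_t}$ satisfies
$$r_t(a_t)\ge\Psi_tz_t/2,\qquad\Psi_{t+1}\ge\Psi_t\sqrt{1-z_t}.$$
Since $1-\sqrt{1-z}\le z/(2-z)$, it follows that $r_t(a_t)\ge(1-\eta)(\Psi_t-\Psi_{t+1})$. Telescoping gives, on every path,
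$$\sum_tr_t(a_t)\ge(1-\eta)(1-\sqrt\eta)\sqrt{CTJ_1}.$$

We may take $b=O(\sqrt{\ln N/T})$, with a constant depending only on $\eta$ and the law of $Q$. In the limit, $b\to0$, so eventually $J_1\le J$. Also $\beta\to0$, because $n$ is fixed and $b^2T=O(\ln N)$. The error $2bT\beta$ in Lemma 7.2 is therefore $o(\sqrt{T\ln N})$. Finally, let $\eta\to0$ and $C\to\mathsf{Cap}$. ∎

**Proof of Corollary 3.2.** If $Q\le\mu/h$, then $\mathbb EQ(a)^2\le\bar Q(a)\mu(a)/h$. Hence $\mathsf{Cap}(\mathcal Q_h)\le1/h-1$.

Let $Q$ be $\mu$ conditioned on a uniformly random cell. Then $v\equiv C=1/h-1$. Using $\delta=\sqrt{J_1/(CT)}$ in every round gives total variance $J_1$ and total nominal regret at least $\sqrt{CTJ_1}$. So the preceding lower bound holds with i.i.d. contexts.

For the algorithm, take $P_t(a)=\mu(a)/\big(4\gamma h(\hat f_t(a)+\lambda)\big)$, where $\lambda>-\min\hat f_t$ normalizes $P_t$. Every $Q\in\mathcal Q_h$ satisfies $1+\chi^2(Q\|P_t)\le4\gamma\langle Q,\hat f_t+\lambda\rangle$. By AM–GM, the left side of (1) is at most
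$$\max_{Q\in\mathcal Q_h}\Big\{\langle P_t-Q,\hat f_t+\lambda\rangle+\frac{\chi^2(Q\|P_t)}{4\gamma}\Big\}\le\frac{1/h-1}{4\gamma}.\qquad∎$$

**Proof of Theorem 3.4.** *Upper bound.* Take $\gamma>\rho_{\rm ad}/\varepsilon^2$ and any $\pi$ with $D:=D_\gamma(\pi)>0$. Its perturbation has $\gamma\|V\|_\infty\le1$ by the definition of $D_\gamma$. By (2), it also has $G\ge D+\gamma\langle\bar Q,V\rangle$.

Multiply $g$ by $\min\{1,\varepsilon/\sqrt{\langle\bar Q,V\rangle}\}$. The resulting perturbation satisfies
$$\langle\bar Q,V\rangle\le\varepsilon^2,\qquad\varepsilon^2/\|V\|_\infty\ge\gamma\varepsilon^2,\qquad G\ge\min\{D,\gamma\varepsilon^2\}.$$
Hence $\min\{D,\gamma\varepsilon^2\}\le\rho_{\rm ad}$, which forces $D\le\rho_{\rm ad}$. Apply Lemma 7.1 and let $\gamma\downarrow\rho_{\rm ad}/\varepsilon^2$.

*Lower bound.* Take a perturbation with $\langle\bar Q,V\rangle\le\varepsilon^2$, and let $r=\min\{G,\varepsilon^2/\|V\|_\infty\}\le1$. We may assume $r':=(r-3/T)/2>0$. Since $1/T\le\varepsilon^2$, Lemma 7.3 gives a perturbation with at most $5T^3$ atoms and
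$$G'\ge r',\qquad V'\le\varepsilon^2/r',\qquad\langle\bar Q',V'\rangle\le\varepsilon^2.$$
Use the design
$$f=\frac12+\frac16\Big(\frac{r'V'}{2\varepsilon^2}-g'\Big)\in\Big[\frac14,\frac34\Big]^{\mathcal A}.$$
Its variance is $V'/36$, and its nominal regret is at least $\frac{r'}{12}(1+V'(a)/\varepsilon^2)$.

Nature uses this design until $\sum_tV'(a_t)$ reaches $\ln N$, and the constant vector $\frac12$ afterwards. The total variance is at most $(\ln N+1)/36\le\frac1{32}\ln N$. Whether or not nature stops, the total nominal regret is at least $Tr'/12$.

Lemma 7.2 with the standard parameters now gives $R^{\rm ad}\ge Tr'/12-1/T\ge Tr/24-1$. ∎

### 7.3 Proofs for Section 4

**Lemma 7.4.** *Suppose $\sum_a(Q(a)-c_j\mu(a))_+\le2^{-j}$ for all $Q\in\mathcal Q$ and $j\in[m]$. With oblivious contexts, Algorithm 1 has regret at most*
$$T2^{-m}+T\varepsilon\sum_{j=1}^m\sqrt{2^{1-j}c_j}.$$

*Proof.* Fix $Q\in\mathcal Q$. Let $c_j'\le c_j$ be the smallest $c$ for which $Q\wedge c\mu$ has mass $1-2^{-j}$, and let $c_0'=0$. The layers
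$$Q_j:=2^j\big(Q\wedge c_j'\mu-Q\wedge c_{j-1}'\mu\big)$$
are probability distributions in $\mathcal Q_{h_j}$, and $\sum_j2^{-j}Q_j\le Q$. So for every $f\ge0$,
$$\Phi(f)\ge\sum_j2^{-j}\min_{Q'\in\mathcal Q_{h_j}}\langle Q',f\rangle.$$
Run $j$ has regret at most $T\varepsilon\sqrt{2/h_j}$ against $\mathcal Q_{h_j}$, by the SmoothIGW guarantee quoted after Corollary 3.2. Oblivious contexts do not depend on $j$, so we may average these guarantees. The remaining branch costs at most $T2^{-m}$. ∎

**Lemma 7.5.** *Let $\bar\rho=\rho_{\rm ob}(\varepsilon)+\varepsilon$. There is $\mu\in\Delta(\mathcal A)$ such that*
$$\langle Q,u\rangle\le\bar\rho\,\big(1+\langle\mu,u^2\rangle/\varepsilon^2\big)\quad\text{for all }Q\in\mathcal Q,\ u\in[0,1]^{\mathcal A}.$$

*Proof.* Take any finitely supported random pair $(Q,u)$, and let $\sigma^2=\max_a\mathbb Eu(a)^2$. Then $g=\min\{1,\varepsilon/\sigma\}(u-\mathbb Eu)$ gives a perturbation with $\|V\|_\infty\le\varepsilon^2$. Also $\langle\bar Q,\mathbb Eu\rangle\le\sigma$. Hence
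$$\mathbb E\langle Q,u\rangle\le\rho_{\rm ob}\max\{1,\sigma/\varepsilon\}+\sigma\le\bar\rho\,(1+\sigma^2/\varepsilon^2).$$
Apply the minimax theorem to $H(a,(Q,u))=\langle Q,u\rangle-\bar\rho\,u(a)^2/\varepsilon^2$. ∎

**Proof of Theorem 4.1.** *Lower bound.* Take a perturbation with $\|V\|_\infty\le\varepsilon^2$ and apply Lemma 7.3. Use the design $f=\frac12-g'/6$ in every round. The total variance is at most $\frac1{36}\ln N$, and each nominal regret is at least $(G-3/T)/12$. Lemma 7.2 with the standard parameters gives the claim.

*Upper bound.* The bound is trivial if $\bar\rho>1/2$. Otherwise take $\mu$ from Lemma 7.5. For $c>0$ and $Q\in\mathcal Q$, let $E=\{a:Q(a)>c\mu(a)\}$, so that $\mu(E)\le Q(E)/c$.

Use $u=\lambda\mathbf 1_E$ with $\lambda=\min\{1,c\varepsilon^2/(2\bar\rho)\}$. This gives $\lambda Q(E)\le\bar\rho+\lambda Q(E)/2$, and hence
$$Q(E)\le\max\{2\bar\rho,\ 4\bar\rho^2/(c\varepsilon^2)\}.$$
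So Lemma 7.4 applies with $c_j=2^{j+2}\bar\rho^2/\varepsilon^2$ and $m=\lfloor\log_2(1/(2\bar\rho))\rfloor$. The regret is at most
$$T\bar\rho\,(4+2\sqrt2\,m)\le3T\bar\rho\log_2(2/\varepsilon).\qquad∎$$

**Proof of Proposition 4.2.** If $\|V\|_\infty\le\varepsilon^2$, then $\varepsilon^2/\|V\|_\infty\ge1\ge G$. This gives $\rho_{\rm ob}\le\rho_{\rm ad}$. If a perturbation has value $r>0$ in the definition of $\rho_{\rm ad}$, multiplying $g$ by $\sqrt r$ shows that $\rho_{\rm ob}\ge r^{3/2}$.

For every $\mu$ we have $G=\mathbb E\langle Q-\mu,g\rangle$. Cauchy–Schwarz then gives $\rho_{\rm ob}\le\varepsilon\sqrt{\mathsf{Rad}}$.

For the last claim, choose $\varepsilon\to0$ so that $\bar\rho/\varepsilon$ tends to its lower limit $S\ge1$ and the measures of Lemma 7.5 converge to some $\mu$. Applying that lemma to $\varepsilon u$ and taking limits gives
$$\langle Q,u\rangle\le S(1+\langle\mu,u^2\rangle)\quad\text{for all }u\ge0.$$
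This forces $Q\ll\mu$. The choice $u=Q/(2S\mu)$ gives $1+\chi^2(Q\|\mu)\le4S^2$. ∎

### 7.4 Proof of Theorem 5.1

**Upper bounds.** Every $Q\in\mathcal Q^{(p)}$ satisfies $\sum_a(Q(a)-c\mu(a))_+\le3^pc^{1-p}$. For $c\ge1$, it is therefore within total variation $3^pc^{1-p}$ of $\mathcal Q_{1/c}$. With adaptive contexts, SmoothIGW thus has regret at most $T\varepsilon\sqrt{2c}+3^pTc^{1-p}$. Take $c=\varepsilon^{-2/(2p-1)}$.

With oblivious contexts, apply Lemma 7.4 with $c_j=(3^p2^j)^{1/(p-1)}$. Its summands are proportional to $2^{j(2-p)/(2p-2)}$. The choice $m=\lceil\min\{1,2-2/p\}\log_2(1/\varepsilon)\rceil$ gives all three cases.

**Lower bounds without the logarithm.** Split $\mathcal A$ into halves $\mathcal A_0$ and $\mathcal A_1$. For a power of two $s\in[1/|\mathcal A|,1/4]$, split $\mathcal A_1$ into cells of measure $s$. For each cell $U$,
$$Q_U:=(1-s^{1-1/p})\,\mu(\cdot\mid\mathcal A_0)+s^{1-1/p}\mu(\cdot\mid U)\in\mathcal Q^{(p)}.\tag{5}$$
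Choose $U$ uniformly and let $g=\mathbf 1_U-2s\mathbf 1_{\mathcal A_1}$. Then
$$G\ge\tfrac12s^{1-1/p},\qquad\|V\|_\infty\le2s,\qquad\langle\bar Q,V\rangle\le2s^{2-1/p}.$$
We use three choices.

- The largest allowed $s$ with $2s^{2-1/p}\le\varepsilon^2$ gives $\rho_{\rm ad}=\Omega(\varepsilon^{(2p-2)/(2p-1)})$.
- The largest allowed $s$ with $2s\le\varepsilon^2$ gives $\rho_{\rm ob}=\Omega(\varepsilon^{2-2/p})$.
- Taking $s=1/4$ and multiplying $g$ by $\varepsilon$ gives $\rho_{\rm ob}\ge\varepsilon/8$.

In each case $s\ge\varepsilon^2/4\ge1/|\mathcal A|$, and the bound obtained is at least $\varepsilon^2/8$. So Theorems 3.4 and 4.1 apply, and their additive $-1$ is absorbed.

**The logarithm at $p=2$.** We hide needles of $m\asymp\ln(2/\varepsilon)$ sizes at once. Dividing the $\ln N$ nats among the sizes would lose a factor $\sqrt m$. Instead, each part of the hidden index passes through all the sizes in turn, starting with the least informative.

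**Step 1: Construction.** Set
$$N_0=T^{128},\quad J=\tfrac1{32}\ln N_0,\quad S=\Big\lfloor\frac{\ln N}{2\ln N_0}\Big\rfloor,\quad T_0=\lfloor T/S\rfloor,\quad r=\sqrt{\frac J{64T_0}},\quad m=\Big\lfloor\log_4\frac1{4r}\Big\rfloor.$$
Our assumptions give $\varepsilon/91\le r\le\varepsilon/45$, $\ 1\le m\le S$ and $16^m\le T$. Let $\phi_j=r4^j$, so that $\sum_{j\le m}\phi_j\le1/3$.

The hidden index $\theta$ is uniform on $[N_0]^{S+m}$, a set of size at most $N$. Divide time into $S$ slots of length $T_0$, with constant losses in any leftover rounds.

In each round $t$, draw independent sets $U_{t,j,i}$ for $j\in[m]$ and $i\in[N_0]$. With probability $\phi_j$, the set $U_{t,j,i}$ is a uniformly random cell of $\mathcal A_1$ of measure $16^{-j}$. Otherwise it is empty. The context consists of these sets and the slot number, so the contexts are oblivious.

In slot $k$, write $U_{t,j}:=U_{t,j,\theta_{k+j}}$. The losses are Bernoulli with mean
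$$f_t(a)=\begin{cases}1/2,&a\in\mathcal A_0,\\1/4,&a\in\bigcup_jU_{t,j},\\3/4,&\text{otherwise.}\end{cases}$$
With probability at least $2\phi_j/3$, the set $U_{t,j}$ is the only nonempty one. The distribution (5) then has loss $\frac12-\frac144^{-j}$. These events are disjoint across $j$, so
$$\mathbb E\Phi(f_t)\le\frac12-\frac{mr}6.\tag{6}$$
For the learner,
$$f_t(a_t)\ge\frac12+\frac14\mathbf 1\{a_t\in\mathcal A_1\}-\frac12\sum_j\mathbf 1\{a_t\in U_{t,j}\}.\tag{7}$$

**Step 2: Hiding each coordinate.** Charge coordinate $k+j$ the amount $r4^{-j}$ for each pull from $\mathcal A_1$ in slot $k$. Call a coordinate *exposed* once its total charge reaches $J$.

Fix a coordinate and make all the others public. In each round, draw their sets first. What remains is a coding game on $[N_0]$ with at most $T$ labels. When the coordinate is in use at size $j$, each $a\in\mathcal A_1$ lies in its set with probability $2r4^{-j}$. So the variance at $a_t$ is at most half the charge.

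Replace the designs by constant ones after exposure. This changes nothing earlier, and the total variance is at most $(J+1)/2\le J$. Apply (3), with the standard parameters, to the indicator that the coordinate is unexposed and the action lies in its set. After exposure, use that $U_{t,j}$ is nonempty with probability $\phi_j$, independently of the past. For $t$ in slot $k$, this gives
$$\mathbb P(a_t\in U_{t,j})\le2r4^{-j}\,\mathbb P(a_t\in\mathcal A_1)+\frac2{T^2}+\phi_j\,\mathbb P(E_{k,j}),\tag{8}$$
where $E_{k,j}$ is the event that coordinate $k+j$ is exposed by the end of slot $k$.

Let $n_k$ be the number of pulls from $\mathcal A_1$ in slot $k$. We have $\sum_jr4^{-j}\le1/8$ and $ST_0\ge T/2$. Combining (6), (7) and (8), the expected regret is at least
$$\frac{Tmr}{12}-1+\mathbb E\Big[\frac18\sum_kn_k-\frac{T_0}2\sum_{k,j}\phi_j\mathbf 1_{E_{k,j}}\Big].\tag{9}$$

**Step 3: Exposure does not pay for itself.** Up to slot $k$, coordinate $k+j$ is used only in slots $k-i$ at size $j+i$, for $0\le i<k$. So $E_{k,j}$ implies $\sum_ir4^{-j-i}n_{k-i}\ge J$. Some term is then at least $2^{-i-1}J$, which means
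$$4^j\le2^{1-i}\,r\,n_{k-i}/J.$$
The powers $4^j$ not exceeding $x$ sum to at most $4x/3$. Hence, on every path,
$$\sum_{k,j}\phi_j\mathbf 1_{E_{k,j}}\le\sum_k\sum_{0\le i<k}\frac43\cdot\frac{2^{1-i}r^2n_{k-i}}J\le\frac{16r^2}{3J}\sum_kn_k=\frac1{12T_0}\sum_kn_k.$$
The bracket in (9) is therefore nonnegative, and
$$R^{\rm ob}\ge\frac{Tmr}{12}-1=\Omega\big(T\varepsilon\ln(2/\varepsilon)\big).\qquad∎$$
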